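# Limits of Hidden Convexity in Scaled Gaussian Models: Dimension Bounds for Convex Relaxations of Tyler's Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study convex reformulations of maximum likelihood covariance estimation in $p$-dimensional scaled Gaussian models. Tyler's negative-log-likelihood is geodesically convex, and for diagonal matrices a change of variables makes it convex in the ordinary sense. We ask how far this extends. We allow every relaxation that minimizes a sum of convex per-sample losses in $N$ variables and is fixed before the data are seen. First, a geodesically convex model has an exact relaxation with finite $N$ if and only if it is diagonal in some basis. We then turn to approximation when the condition number is at most $\kappa$. For large $p$ and fixed $\gamma\in(0,1)$, the least $N$ that guarantees a gap of at most $p$ in the optimal value is $p^{\Theta(\sqrt\kappa)}$ when $\kappa$ lies between an absolute constant and $p^{2-\gamma}$. It is $\kappa^{\Theta(p)}$ when $\kappa\ge p^{2+\gamma}$. A polynomial relaxation attains both rates. Finally, let $p$ be large and $\kappa$ be at least a large power of $p$. Then every relaxation of subexponential dimension has nearly the gap of a constant lower bound, even on independent samples from a suitable spiked Gaussian distribution, for every sample size $n\ge p$. Shrinkage of fixed strength towards the identity or a diagonal matrix does not remove this gap.**

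***Index Terms*—Convex relaxation, covariance estimation, geodesic convexity, hidden convexity, lower bounds, robust statistics.**

## I. Introduction

Covariance estimation from heavy tailed data is a basic task in statistical signal processing. Its standard solution is Tyler's estimator [1], which maximizes the likelihood of the normalized samples in a scaled Gaussian model. Unlike its Gaussian counterpart, the negative-log-likelihood is not convex in the inverse covariance. It is, however, convex along the geodesics of the manifold of positive definite matrices [2].

Wiesel [3] built a regularization framework on this property. He first showed that for diagonal matrices a logarithmic change of variables gives an ordinary convex program. For general matrices he remarked that he knew of no such change of variables, noted that the matrix exponential fails, and turned to geodesics instead. This leaves open whether geodesics are necessary. A better parameterization might exist, or a lifting to more variables, or at least a nearly tight relaxation.

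Two convex programs for Tyler's estimator are known, and neither answers this question. The COCA estimator [4] relaxes the estimating equation and gives up the likelihood. The program for radial isotropic position [5], [6] has one weight per sample, so the meaning of its variables depends on the data. On the negative side, curvature rules out several Euclidean properties of Hadamard manifolds [7], and it obstructs acceleration [8], [9] and good barriers [10]. These results concern geometry and algorithms on the manifold itself. They do not exclude a convex program in another space for one particular likelihood.

Our main contribution is a quantitative answer. We consider all programs that attach a convex loss to each sample, in a space of dimension $N$ that does not depend on the data. The losses and the feasible set need not be smooth or efficiently computable. We show that among geodesically convex models, only the diagonal ones have exact programs of this kind, up to a change of basis. Under the condition number constraint of [3], we obtain upper and lower bounds on the dimension needed for a gap of at most $p$. For large $p$ and $\kappa$ they match up to a constant in the exponent, except near $\kappa=p^2$. For sufficiently large polynomial $\kappa$, an exponential lower bound also holds for data drawn from the model, with or without the identity and diagonal penalties of [3].

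The closest techniques come from learning theory and combinatorial optimization. Feldman, Guzmán and Vempala [11] study the same kind of per-sample relaxation and derive lower bounds from statistical query hardness. We use no hardness result, and indeed Tyler's iteration converges quickly on data from the model [12], [13]. Daniely, Linial and Shalev-Shwartz [14] combine John's ellipsoid, symmetrization and the slow variation of low degree polynomials to limit generalized linear methods for learning halfspaces. We borrow this general plan. Their losses act on linear predictions, whereas ours are arbitrary convex functions. We handle these by averaging covariances over random eigenspaces, which acts as a Radon transform. The smoothing effect of such transforms was used for communication lower bounds in [15]. The conclusion that a polynomial hierarchy is nearly optimal parallels results on linear and semidefinite relaxations of constraint satisfaction problems [16], [17].

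Section II defines the relaxations. Section III treats exact relaxations, Section IV treats approximate ones, and Section V discusses the scope of the results.

We write vectors and matrices in boldface. The symbol $|\mathbf A|$ is the determinant, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $[\mathbf X,\mathbf Y]=\mathbf{XY}-\mathbf{YX}$. The set of $p\times p$ positive definite matrices with condition number at most $\kappa$ is $\mathcal P_\kappa$. The orthogonal projection onto a subspace $U$ is $\mathbf P_U$. Logarithms are natural, $(x)_i=x(x+1)\cdots(x+i-1)$, and $p\ge2$ and $N\ge1$ throughout.

## II. Background

A scaled Gaussian sample is $\mathbf x_i=\nu_i\mathbf u_i$, where $\nu_i>0$ and $\mathbf u_i$ is a zero mean Gaussian vector with covariance $\boldsymbol\Sigma^{\rm true}$. Let $\mathbf s_i=\mathbf x_i/\|\mathbf x_i\|$ and $\mathbf S=[\mathbf s_1,\ldots,\mathbf s_n]$. Tyler's estimator minimizes

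$$l(\mathbf S;\boldsymbol\Sigma)=\frac1n\sum_{i=1}^n\ell(\mathbf s_i;\boldsymbol\Sigma),\qquad \ell(\mathbf s;\boldsymbol\Sigma)=p\log\left(\mathbf s^T\boldsymbol\Sigma^{-1}\mathbf s\right)+\log|\boldsymbol\Sigma|. \tag{1}$$

The loss does not change when $\boldsymbol\Sigma$ is rescaled. If $n=p$ and $\mathbf S$ is invertible, Hadamard's inequality gives

$$l(\mathbf S;\boldsymbol\Sigma)\ge\log|\mathbf S|^2, \tag{2}$$

with equality when $\mathbf S^T\boldsymbol\Sigma^{-1}\mathbf S$ is diagonal.

Any two positive definite matrices can be written as $\mathbf{AA}^T$ and $\mathbf A\,{\rm diag}\{e^{d_j}\}\mathbf A^T$. The geodesic between them is

$$\boldsymbol\Sigma_t=\mathbf A\,{\rm diag}\{e^{td_j}\}\mathbf A^T,\qquad t\in[0,1]. \tag{3}$$

A set is geodesically convex if it contains the geodesic between any two of its points.

*Definition 1:* Let $\mathcal M$ be a set of positive definite matrices. A *relaxation of $\mathcal M$ of dimension $N$* consists of a convex set $\mathcal C\subseteq\mathbb R^N$, a convex function $f_{\mathbf s}:\mathcal C\to\mathbb R\cup\{+\infty\}$ for each unit vector $\mathbf s$, and a map $\mathbf z:\mathcal M\to\mathcal C$, such that

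$$f_{\mathbf s}(\mathbf z(\boldsymbol\Sigma))\le\ell(\mathbf s;\boldsymbol\Sigma)\quad\text{for all }\mathbf s\text{ and all }\boldsymbol\Sigma\in\mathcal M. \tag{4}$$

Its gap on the data $\mathbf S$ is

$${\rm gap}(\mathbf S)=\inf_{\boldsymbol\Sigma\in\mathcal M}l(\mathbf S;\boldsymbol\Sigma)-\inf_{\mathbf z\in\mathcal C}\frac1n\sum_{i=1}^nf_{\mathbf s_i}(\mathbf z)\ \ge0. \tag{5}$$

The relaxation is *exact* if the two infima agree for every $\mathbf S$.

No regularity is required of the map $\mathbf z$. A change of variables from a convex set onto $\mathcal M$ that makes each loss convex is an exact relaxation. A convex regularizer can be absorbed into the $f_{\mathbf s}$. Auxiliary variables that belong to a single sample can be minimized out and do not count towards $N$.

Condition (4) often follows from the optimal values alone. Suppose that $\mathcal C$ is compact, the $f_{\mathbf s}$ are finite and continuous, and the second infimum in (5) never exceeds the first. Fix $\boldsymbol\Sigma$ and finitely many samples. By repeating samples and using continuity, $\min_{\mathbf z}\sum_iw_i[f_{\mathbf s_i}(\mathbf z)-\ell(\mathbf s_i;\boldsymbol\Sigma)]\le0$ for every probability vector $\mathbf w$. The minimax theorem gives a point that satisfies (4) for these samples, and compactness gives one point for all samples.

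Some structural assumption, such as the sum in (5), is needed. Otherwise one could place the matrices on a paraboloid and take the convex envelope of the entire objective.

Our benchmark is the *trivial relaxation* $f_{\mathbf s}\equiv-(p-1)\log\kappa$ of $\mathcal P_\kappa$. Since $l(\mathbf S;\mathbf I)=0$, its gap never exceeds $p\log\kappa$.

## III. Exact Relaxations

We first show that the diagonal construction of [3] cannot be extended to any essentially different geodesically convex model. The obstruction lies in the hyperbolic plane. Since $\mathbf z$ may be discontinuous, we use an algebraic argument.

We need the Kolchin–Ostrowski theorem [18]. Let $\mathbb F\subseteq\mathbb E$ be differential fields, both with field of constants $\mathbb C$. If finitely many elements of $\mathbb E$ have derivatives in $\mathbb F$ and are algebraically dependent over $\mathbb F$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb F$.

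*Lemma 1:* There is no map $\mathbf z$ from an open disc in the hyperbolic plane to $\mathbb R^N$ such that, on every geodesic segment in the disc, arclength is an affine function of $\mathbf z$.

*Proof:* Suppose there is one. Center the disc at the origin of the Klein model, in which geodesics are straight lines. Consider a line at Euclidean distance $\rho$ from the origin, and let $u$ be the signed Euclidean coordinate along it, measured from its closest point to the origin. Hyperbolic arclength on this line is ${\rm artanh}(u/\sqrt{1-\rho^2})$.

We use Elekes' configuration [19]. For an integer $r>3(N+1)$, take the $2r^3$ points of $\{1,\ldots,r\}\times\{1,\ldots,2r^2\}$. Take also the $r^3$ lines with slope in $\{1,\ldots,r\}$ and intercept in $\{1,\ldots,r^2\}$. There are $r^4$ incident pairs $(L,\mathbf w)$ of a line and a point. After a generic translation, the distances $\rho_L$ and $\|\mathbf w\|$ of all lines and points from the origin are distinct and nonzero.

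Scale the configuration by a small $\tau>0$, so that its points lie in the disc. The arclength of $\tau\mathbf w$ on $\tau L$ is

$$T_{L,\mathbf w}(\tau)={\rm artanh}\frac{\tau u_{L,\mathbf w}}{\sqrt{1-\tau^2\rho_L^2}},\qquad u_{L,\mathbf w}^2=\|\mathbf w\|^2-\rho_L^2>0.$$

By assumption, for each such $\tau$ there are vectors $\mathbf a_L,\mathbf y_{\mathbf w}\in\mathbb R^{N+1}$ with $T_{L,\mathbf w}(\tau)=\mathbf a_L^T\mathbf y_{\mathbf w}$ for all incident pairs. The right sides are $r^4$ polynomials in $3(N+1)r^3<r^4$ variables, so they satisfy a nonzero polynomial identity. This identity does not depend on $\tau$. Hence the analytic germs $T_{L,\mathbf w}$ at $\tau=0$ are algebraically dependent.

Their derivatives are

$$T'_{L,\mathbf w}(\tau)=\frac{u_{L,\mathbf w}}{(1-\tau^2\|\mathbf w\|^2)\sqrt{1-\tau^2\rho_L^2}}. \tag{6}$$

Let $\mathbb E$ be the field of meromorphic germs at zero, and let $\mathbb F$ be generated over $\mathbb C(\tau)$ by the square roots in (6). By the Kolchin–Ostrowski theorem, some nontrivial combination $T=\sum c_{L,\mathbf w}T_{L,\mathbf w}$ lies in $\mathbb F$.

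Fix $\mathbf w$ and continue $T$ analytically to $\tau=1/\|\mathbf w\|$, which is not a branch point. There $T$ is meromorphic, so $T'$ has zero residue. By (6), this residue is $\frac12\sum_{L\ni\mathbf w}\pm c_{L,\mathbf w}$, where each sign is set by the branch of the corresponding square root. The branch points $1/\rho_L$ are distinct, so every choice of signs is reached along some path. Thus $c_{L,\mathbf w}=0$ for all $L\ni\mathbf w$. As $\mathbf w$ was arbitrary, this is a contradiction. ■

*Proposition 1:* Let $\mathcal M$ be a geodesically convex set of positive definite matrices with determinant one. It has an exact relaxation of finite dimension if and only if there is an invertible $\mathbf A$ such that $\mathbf A^{-1}\boldsymbol\Sigma\mathbf A^{-T}$ is diagonal for all $\boldsymbol\Sigma\in\mathcal M$. If there is no such $\mathbf A$, then no superset of $\mathcal M$ has an exact relaxation of finite dimension.

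*Proof:* If $\mathbf A$ exists, write $\boldsymbol\Sigma=\mathbf A\,{\rm diag}\{e^{z_j}\}\mathbf A^T$, as in [3]. Geodesics become segments, so $\mathcal M$ becomes a convex set. Each loss becomes a log-sum-exp function plus an affine function.

For the remaining claims, suppose that no $\mathbf A$ exists and that a superset of $\mathcal M$ has an exact relaxation.

*Step 1: arclength is affine in $\mathbf z$ on each geodesic in $\mathcal M$.* Take a nonconstant geodesic (3), and let $\mathbf S$ consist of the normalized columns of the matrix $\mathbf A$ in (3). Every $\boldsymbol\Sigma_t$ attains the bound $v=\log|\mathbf S|^2$ in (2). By exactness, $\sum_jf_{\mathbf s_j}\ge pv$ on $\mathcal C$. Together with (4), this forces

$$f_{\mathbf s_j}(\mathbf z(\boldsymbol\Sigma_t))=\ell(\mathbf s_j;\boldsymbol\Sigma_t)=-pd_jt+{\rm const}.$$

It also forces $\sum_jf_{\mathbf s_j}=pv$ on the convex hull of the points $\mathbf z(\boldsymbol\Sigma_t)$. Convex functions with a constant sum are affine. Choosing $j$ with $d_j\ne0$ shows that $t$ is an affine function of $\mathbf z(\boldsymbol\Sigma_t)$.

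*Step 2: $\mathcal M$ contains a totally geodesic submanifold that spans it.* We follow the argument of Cheeger and Gromoll [20]. Let $V\subseteq\mathcal M$ be a smooth embedded submanifold of the largest possible dimension. For $x\in V$ and $y\in\mathcal M$, the geodesic from $x$ to $y$ is tangent to $V$ at $x$. Otherwise the geodesics from $y$ to the points of $V$ near $x$ would sweep out a submanifold of $\mathcal M$ of larger dimension.

Therefore $\mathcal M\subseteq{\rm Exp}_x(T_xV)$ for each $x\in V$. The Riemannian exponential ${\rm Exp}_x$ is a diffeomorphism, so ${\rm Exp}_x(T_xV)$ is a submanifold of the same dimension as $V$, and $V$ is open in it. Geodesics tangent to $V$ thus remain in $V$ for a short time, so $V$ is totally geodesic.

*Step 3: $V$ contains a hyperbolic disc.* Congruences are isometries, so in this step we may assume $\mathbf I\in V$. Put $\mathfrak m=T_{\mathbf I}V$. We use two standard facts [21, Ch. IV]. The tangent space at $\mathbf I$ of a totally geodesic submanifold is closed under $[[\mathbf X,\mathbf Y],\mathbf Z]$, which is a multiple of the curvature tensor. Conversely, the exponential of a subspace with this closure property is a totally geodesic symmetric space.

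Since $\mathcal M\subseteq\exp\mathfrak m$, the matrices in $\mathfrak m$ do not all commute. Choose $\mathbf X,\mathbf Y\in\mathfrak m$ of unit norm that maximize $c=\|[\mathbf X,\mathbf Y]\|^2>0$. The operator $[\mathbf X,[\mathbf X,\cdot]]$ on $\mathfrak m$ is self-adjoint, with quadratic form $\|[\mathbf X,\cdot]\|^2$. Hence $[\mathbf X,[\mathbf X,\mathbf Y]]=c\mathbf Y$, and likewise $[\mathbf Y,[\mathbf Y,\mathbf X]]=c\mathbf X$.

The span of $\mathbf X$ and $\mathbf Y$ therefore has the closure property. Its exponential is a totally geodesic surface of constant curvature, which is negative because $c>0$. The set $V$ contains a disc around $\mathbf I$ in this surface. By Step 1, this contradicts Lemma 1. ■

Geodesic balls are geodesically convex and are not diagonal in any basis. Thus, for every $p\ge2$, no data-independent change of variables convexifies the loss (1), even locally and even with additional variables.

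## IV. Approximate Relaxations

We now allow a gap. We first construct a family of relaxations of $\mathcal P_\kappa$ and then prove lower bounds for all relaxations.

### A. A Polynomial Relaxation

The construction replaces the logarithm by its classical Chebyshev expansion.

*Proposition 2:* For every integer $k\ge1$, the set $\mathcal P_\kappa$ has a relaxation of dimension $\binom{p+2k-1}{2k}\le\min\{p^{2k},(2k+1)^p\}$ such that, for all $\mathbf S$,

$${\rm gap}(\mathbf S)\le\begin{cases}2p\,e^{-2k/\sqrt\kappa},&k\ge\sqrt\kappa,\\ p\log(\kappa/k^2)+p,&k<\sqrt\kappa.\end{cases} \tag{7}$$

*Proof:* Suppose that a polynomial $Q$ of degree at most $k$ satisfies $\log x-\epsilon\le Q(x)\le\log x$ on $[1/\kappa,1]$. Scale $\boldsymbol\Sigma$ to have smallest eigenvalue one, and let $\mathbf z(\boldsymbol\Sigma)$ be the function

$$\mathbf s\mapsto pQ(\mathbf s^T\boldsymbol\Sigma^{-1}\mathbf s)+\log|\boldsymbol\Sigma|.$$

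On the sphere this agrees with a homogeneous polynomial of degree $2k$, so it lies in a space of the stated dimension. Let $\mathcal C$ be the convex hull of these functions, and let $f_{\mathbf s}$ be evaluation at $\mathbf s$. The objective is linear, so its infimum over $\mathcal C$ equals its infimum over the points $\mathbf z(\boldsymbol\Sigma)$. The gap is therefore at most $p\epsilon$.

It remains to find $Q$. The case $\kappa=1$ is immediate. Otherwise put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$. Each $x\in[1/\kappa,1]$ equals $(1+\rho^2-2\rho\cos\phi)/(1+\rho)^2$ for some $\phi$, and

$$\log x=-2\log(1+\rho)-2\sum_{j\ge1}\frac{\rho^j}{j}\cos j\phi .$$

The $j$th term is a polynomial of degree $j$ in $x$. The terms with $j>k$ contribute at most $(\sqrt\kappa-1)\rho^k/k$ in absolute value. For $k\ge\sqrt\kappa$, truncating and shifting down gives $\epsilon=2e^{-2k/\sqrt\kappa}<1$.

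For $k<\sqrt\kappa$, let $x\mapsto x'$ be the affine map with $1/\kappa\mapsto1/k^2$ and $1\mapsto1$. Then $1\le x'/x\le\kappa/k^2$ on the interval. Apply the previous polynomial for $[1/k^2,1]$ to $x'$ and subtract $\log(\kappa/k^2)$. ■

### B. Two Averaging Lemmas

The lower bounds exploit mixtures of covariances that have the same mean in $\mathbb R^N$ but fit different samples. The first lemma shows that averaging over a random subspace makes any bounded map nearly polynomial. The spectrum of this Radon transform is classical [22], and we include the computation.

*Lemma 2:* Let $b,k\ge1$ and $d\ge2b+1$ be integers. Let $V$ be a uniformly random $(2b+1)$-dimensional subspace of $\mathbb R^d$, and let $\mathbf x$ be a uniform unit vector in $V$. Let $F$ be a vector valued Borel function with $\|F\|\le M$, and put $g(\mathbf x)={\rm E}\{F(V)\mid\mathbf x\}$. Then there is a polynomial map $g_0$ of degree at most $2k$ with

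$${\rm E}\|g(\mathbf x)-g_0(\mathbf x)\|^2\le M^2\binom{b+k}{k}^{-1}.$$

*Proof:* Let $\mathcal R$ be the operator $F\mapsto g$ between the scalar $L^2$ spaces. Then $\mathcal{RR}^*h(\mathbf x)={\rm E}\{h(\mathbf y)\mid\mathbf x\}$, where $\mathbf y$ is a second uniform unit vector in $V$, independent of $\mathbf x$ given $V$. By the Funk–Hecke formula [23], $\mathcal{RR}^*$ multiplies spherical harmonics of degree $j$ by $\lambda_j={\rm E}\,G_j(t)$. Here $t=\mathbf x^T\mathbf y$, and $G_j$ is the Gegenbauer polynomial for dimension $d$ with $G_j(1)=1$.

For odd $j$, symmetry gives $\lambda_j=0$. For even degrees,

$$G_{2i}(t)={}_2F_1\left(-i,\,i+\tfrac d2-1;\,\tfrac{d-1}2;\,1-t^2\right).$$

The variable $1-t^2$ has the ${\rm Beta}(b,\frac12)$ distribution, whose $r$th moment is $(b)_r/(b+\frac12)_r$. Integrating term by term and applying the Pfaff–Saalschütz summation [23] gives

$$\lambda_{2i}={}_3F_2\left(-i,\,i+\tfrac d2-1,\,b;\ \tfrac{d-1}2,\,b+\tfrac12;\ 1\right)=\frac{(\frac12)_i\,(\frac{d-1}2-b)_i}{(b+\frac12)_i\,(\frac{d-1}2)_i}.$$

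Consequently,

$$\lambda_{2i}\le\frac{(\frac12)_i}{(b+\frac12)_i}\le\frac{(1)_i}{(b+1)_i}=\binom{b+i}{i}^{-1}.$$

If $\Pi$ projects onto the harmonics of degree above $2k$, then $\|\Pi\mathcal R\|^2=\|\Pi\mathcal{RR}^*\Pi\|\le\binom{b+k}k^{-1}$ in operator norm. Take $g_0=g-\Pi g$ and sum over the coordinates of $F$. ■

The second lemma shows that low degree polynomials cannot detect a small displacement of most of the mass of a distribution, provided the remaining mass compensates.

*Lemma 3:* There is an absolute constant $c_0\in(0,1)$ with the following property. For $\eta\in(0,1)$, an integer $k\ge1$ and $|t|\le c_0\eta/k$, there is a probability measure $\mu_t=(1-\eta)\delta_t+\omega_t$ on $\mathbb R$, where $\delta_t$ is a unit mass at $t$, such that:

- $\omega_t$ is nonnegative and is at most $2\eta$ times the centered Cauchy distribution of scale $1/(2k)$;
- the integral of a trigonometric polynomial of degree at most $2k$ against $\mu_t$ does not depend on $t$.

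*Proof:* Let $\zeta$ be the standard Cauchy density. Fix a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$. There is $A\ge1$ such that $|\psi(x-u)-\psi(x)|\le A|u|\zeta(x)$ for all $x$ and all $|u|\le1$. Put $c_0=1/(2A)$, and give $\omega_t$ the density

$$2k\left[\eta\,\zeta(2k\phi)-(1-\eta)\big(\psi(2k\phi-2kt)-\psi(2k\phi)\big)\right].$$

Since $|2kt|\le\eta/A$, the bracket lies between $0$ and $2\eta\zeta(2k\phi)$. For $|j|\le2k$,

$$\int e^{{\rm i}j\phi}d\mu_t=(1-\eta)e^{{\rm i}jt}+\eta e^{-|j|/(2k)}-(1-\eta)(e^{{\rm i}jt}-1).$$

This does not depend on $t$, and it equals one for $j=0$. ■

### C. One Point That Fits Many Samples

Fix $\eta\in(0,1)$ and integers $q\ge2$ and $m,b,k\ge1$ with

$$mq\le p,\qquad a:=m+2b\le p,\qquad k\le\sqrt\kappa .$$

Set

$$\theta=\frac{c_0\eta}{qk},\qquad B=\binom{b+k}{k},\qquad\beta=N^{1/2}B^{-1/4}. \tag{8}$$

Let $E_1,\ldots,E_m$ be mutually orthogonal $q$-dimensional subspaces of $\mathbb R^p$, with orthonormal bases $\mathbf e_{j,0},\ldots,\mathbf e_{j,q-1}$. Let $\mathcal K$ be the set of unit vectors $\mathbf s$ that lie in some $E_j$ and satisfy $|\mathbf e_{j,r}^T\mathbf s|\le\theta|\mathbf e_{j,0}^T\mathbf s|$ for $r=1,\ldots,q-1$. Thus $\mathcal K$ consists of $m$ narrow clusters.

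We use only the matrices

$$\boldsymbol\Sigma_U=\mathbf I+(\kappa-1)\mathbf P_U,\qquad\dim U=a. \tag{9}$$

Such a matrix has loss $-(p-a)\log\kappa$ on the samples in $U$. The next result shows that, when $\beta$ and $\eta$ are small, a relaxation nearly achieves this loss on all the clusters at once, although they span $mq$ dimensions.

*Proposition 3:* Consider a relaxation of dimension $N$ of the matrices (9), and let $\mathbf s$ be any random unit vector. There are an orthogonal matrix $\mathbf O$, a point $\mathbf z^*\in\mathcal C$ and a bounded Borel function $w$ such that $f_{\mathbf{Os}}(\mathbf z^*)\le w(\mathbf s)$ for every value of $\mathbf s$, and

$${\rm E}\,w(\mathbf s)\le\Lambda+\big(3\beta+\Pr\{\mathbf s\notin\mathcal K\}\big)\,p\log\kappa, \tag{10}$$

where

$$\Lambda=-(p-a)\log\kappa+\eta p\log(\kappa/k^2)+10p.$$

*Proof:* *Step 1: normalization.* By uniform continuity, there is a Borel map $U\mapsto U'$ onto a finite set of subspaces such that $\ell(\mathbf s;\boldsymbol\Sigma_{U'})\le\ell(\mathbf s;\boldsymbol\Sigma_U)+1$ for all $\mathbf s$. Put $F(U)=\mathbf z(\boldsymbol\Sigma_{U'})$. Let $\mathcal Z\subseteq\mathcal C$ be the convex hull of the finitely many values of $F$. By (4) and convexity,

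$$f_{\mathbf s}\le a\log\kappa\le\Lambda+p\log\kappa\quad\text{on }\mathcal Z,\text{ for all }\mathbf s. \tag{11}$$

This proves the claim if $\beta\ge1$, so assume $\beta<1$.

John's theorem [24] states that a convex body in $\mathbb R^D$ lies between an ellipsoid and its concentric dilation by the factor $D$. We may therefore choose affine coordinates on the affine hull of $\mathcal Z$ in which

$$\{\|\mathbf z\|\le1\}\subseteq\mathcal Z\subseteq\{\|\mathbf z\|\le N\}. \tag{12}$$

*Step 2: a mixture for each sample.* For $\boldsymbol\phi\in\mathbb R^{q-1}$, define a unit vector $\mathbf x_j(\boldsymbol\phi)=\mathbf y_{q-1}\in E_j$ by

$$\mathbf y_0=\mathbf e_{j,0},\qquad\mathbf y_r=\cos\phi_r\,\mathbf y_{r-1}+\sin\phi_r\,\mathbf e_{j,r}.$$

Its coordinates are trigonometric polynomials of degree at most one in each angle. Its partial derivatives have norm at most one, so $\|\mathbf x_j(\boldsymbol\phi)-\mathbf x_j(\mathbf t)\|\le\sum_r|\phi_r-t_r|$.

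Every $\mathbf s\in\mathcal K$ equals $\pm\mathbf x_j(\mathbf t)$ for some $j$, with all $|t_r|\le\theta$. Indeed, in the coordinates of $E_j$ we have $|\tan t_r|=|s_r|/(s_0^2+\cdots+s_{r-1}^2)^{1/2}\le\theta$.

Take the measures of Lemma 3 with $\eta/q$ in place of $\eta$, and write $\mu_{\mathbf t}=\mu_{t_1}\otimes\cdots\otimes\mu_{t_{q-1}}$. Given $\mathbf O$ and $\mathbf s=\pm\mathbf x_j(\mathbf t)$, draw independently $\boldsymbol\phi_j\sim\mu_{\mathbf t}$ and $\boldsymbol\phi_i\sim\mu_{\mathbf 0}$ for $i\ne j$. Then draw $U$ uniformly among the $a$-dimensional subspaces that contain $\mathbf{Ox}_1(\boldsymbol\phi_1),\ldots,\mathbf{Ox}_m(\boldsymbol\phi_m)$. Define

$$\mathbf z_{\mathbf s}(\mathbf O)={\rm E}\,F(U)\in\mathcal Z.$$

Let $\bar{\mathbf z}(\mathbf O)$ be the same mean when all $m$ angle vectors have law $\mu_{\mathbf 0}$. It does not depend on $\mathbf s$.

*Step 3: the mixture fits its sample.* We have $(\mathbf{Os})^T\boldsymbol\Sigma_U^{-1}\mathbf{Os}\le1/\kappa+{\rm dist}(\mathbf{Os},U)^2$. Writing $\phi_r$ for the entries of $\boldsymbol\phi_j$, it follows that

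$$\ell(\mathbf{Os};\boldsymbol\Sigma_U)\le-(p-a)\log\kappa+2p\sum_r\log\left(1+\sqrt\kappa\,|\phi_r-t_r|\right).$$

The atom at $t_r$ contributes nothing to the mean of the $r$th term. Off the atom, we use $1+\sqrt\kappa|\phi_r-t_r|\le(\sqrt\kappa/k)(2+|2k\phi_r|)$. A standard Cauchy variable $X$ has ${\rm E}|X|^{1/2}=\sqrt2$, so Jensen's inequality gives ${\rm E}\log(2+|X|)\le\log8$. By Lemma 3,

$${\rm E}\log\left(1+\sqrt\kappa\,|\phi_r-t_r|\right)\le\frac\eta q\left(\log\frac{\sqrt\kappa}k+2\log8\right).$$

Since $4\log8<9$, convexity and (4) yield

$$f_{\mathbf{Os}}(\mathbf z_{\mathbf s}(\mathbf O))\le{\rm E}\,\ell(\mathbf{Os};\boldsymbol\Sigma_U)+1\le\Lambda. \tag{13}$$

*Step 4: the mixtures have almost the same mean.* Fix $\mathbf s\in\mathcal K$, and let $\mathbf O$ be uniformly distributed on the orthogonal group. Condition on $\boldsymbol\phi_i$ and $\mathbf{Ox}_i(\boldsymbol\phi_i)$ for all $i\ne j$. Let $W$ be the span of these $m-1$ vectors. For every fixed $\boldsymbol\phi$, the vector $\mathbf{Ox}_j(\boldsymbol\phi)$ is conditionally uniform on the unit sphere of $W^\perp$.

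We can write $U=W\oplus V$, where $V$ is a uniform $(2b+1)$-dimensional subspace of $W^\perp$ containing $\mathbf{Ox}_j(\boldsymbol\phi_j)$. For a unit vector $\mathbf x\in W^\perp$, let $g(\mathbf x)$ be the mean of $F(W\oplus V)$ over all such subspaces $V$ containing $\mathbf x$. Then $\mathbf z_{\mathbf s}(\mathbf O)-\bar{\mathbf z}(\mathbf O)$ is the mean, over $\boldsymbol\phi_i$ for $i\ne j$, of

$$\int g(\mathbf{Ox}_j(\boldsymbol\phi))\,d(\mu_{\mathbf t}-\mu_{\mathbf 0})(\boldsymbol\phi). \tag{14}$$

Apply Lemma 2 in $W^\perp$, with $M=N$. The function $g_0(\mathbf{Ox}_j(\boldsymbol\phi))$ has trigonometric degree at most $2k$ in each angle. By Lemma 3, it contributes zero to (14). For each fixed $\boldsymbol\phi$, the norm of $(g-g_0)(\mathbf{Ox}_j(\boldsymbol\phi))$ has conditional mean at most $N/\sqrt B=\beta^2$. Integrating against the two probability measures gives

$${\rm E}_{\mathbf O}\|\mathbf z_{\mathbf s}(\mathbf O)-\bar{\mathbf z}(\mathbf O)\|\le2\beta^2. \tag{15}$$

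*Step 5: a common point.* By (15), Markov's inequality and Fubini's theorem, there is a fixed $\mathbf O$ for which

$$\Pr\{\mathbf s\in\mathcal K,\ \|\mathbf z_{\mathbf s}-\bar{\mathbf z}\|>\beta\}\le2\beta.$$

Put $\mathbf z^*=(1-\beta)\bar{\mathbf z}\in\mathcal Z$. If $\mathbf s\in\mathcal K$ and $\|\mathbf z_{\mathbf s}-\bar{\mathbf z}\|\le\beta$, then

$$\mathbf z^*=(1-\beta)\mathbf z_{\mathbf s}+\beta\mathbf y,\qquad\mathbf y=\frac{1-\beta}\beta(\bar{\mathbf z}-\mathbf z_{\mathbf s}),$$

and $\mathbf y\in\mathcal Z$ by (12). For such $\mathbf s$, (11) and (13) allow us to take $w(\mathbf s)=\Lambda+\beta p\log\kappa$. For all other $\mathbf s$, (11) allows $w(\mathbf s)=\Lambda+p\log\kappa$. Taking the mean proves (10). ■

### D. The Tradeoff Between Dimension and Gap

To obtain a gap, we choose data in the clusters whose true likelihood is controlled by (2).

*Proposition 4:* For each $\delta\in(0,1)$ there is a constant $C_\delta\ge1$ with the following property. Let $b\ge1$ and $1\le k\le\sqrt\kappa$ be integers. Every relaxation of $\mathcal P_\kappa$ of dimension $N$ has a data set of $p$ samples with

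$${\rm gap}(\mathbf S)\ge(1-\delta)\,p\log\frac\kappa{k^2}-C_\delta(p+b\log\kappa)-3\beta p\log\kappa, \tag{16}$$

where $\beta=N^{1/2}\binom{b+k}k^{-1/4}$.

*Proof:* Take $q=\lceil2/\delta\rceil$, $\eta=\delta/2$ and $m=\lfloor p/q\rfloor\le\delta p/2$. If $p<q$ or $m+2b>p$, the right side of (16) is negative once $C_\delta\ge\max\{q,4\}$. We may therefore assume that Proposition 3 applies.

In each $E_j$, take the vectors

$$\mathbf e_{j,0}\quad\text{and}\quad\frac{\mathbf e_{j,0}+\theta\mathbf e_{j,r}}{\sqrt{1+\theta^2}},\qquad r=1,\ldots,q-1.$$

Add an orthonormal basis of the orthogonal complement of all the $E_j$. This gives a square matrix $\mathbf S_0$ with fewer than $q$ columns outside $\mathcal K$. Apply Proposition 3 to a uniformly chosen column, and put $\mathbf S=\mathbf{OS}_0$. The relaxed optimum on $\mathbf S$ is at most $\Lambda+3\beta p\log\kappa+q\log\kappa$.

By (2) and $m(q-1)\le p-m$, the true optimum is at least

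$$\log|\mathbf S|^2=m(q-1)\log\frac{\theta^2}{1+\theta^2}\ge-(p-m)\log k^2-p\log\frac{2q^2}{c_0^2\eta^2}.$$

Subtracting gives

$${\rm gap}(\mathbf S)\ge(p-m-\eta p)\log\frac\kappa{k^2}-(2b+q)\log\kappa-p\left(10+\log\frac{2q^2}{c_0^2\eta^2}\right)-3\beta p\log\kappa.$$

This implies (16). ■

We can now compare the two bounds. Let $N^*(p,\kappa)$ be the least dimension of a relaxation of $\mathcal P_\kappa$ whose gap is at most $p$ on all data.

*Proposition 5:* Fix $\gamma,\delta\in(0,1)$ and $r\ge1$. The following hold for all $p$ that are sufficiently large in terms of these parameters.

(a) Let $3\le\kappa\le p^{2-\gamma}$, and let $1\le k\le\sqrt\kappa$ be an integer. Dimension $p^{2k}$ suffices for a worst case gap of at most $p\log(\kappa/k^2)+p$. Every relaxation of $\mathcal P_\kappa$ of dimension at most $p^{\gamma k/7}$ has worst case gap at least

$$(1-\delta)\,p\log(\kappa/k^2)-(2C_\delta+3)p.$$

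(b) There is an absolute constant $\kappa_0$ such that

$$\log N^*(p,\kappa)=\begin{cases}\Theta(\sqrt\kappa\,\log p),&\kappa_0\le\kappa\le p^{2-\gamma},\\ \Theta(p\log\kappa),&\kappa\ge p^{2+\gamma}.\end{cases} \tag{17}$$

The implied constants depend only on $\gamma$.

(c) If $\kappa$ exceeds a constant that depends only on $r$ and $\delta$, then every relaxation of $\mathcal P_\kappa$ of dimension at most $p^r$ has worst case gap at least $(1-\delta)p\log\kappa$.

*Proof:* (a) The upper bound is Proposition 2. For the lower bound, take $b=\lfloor p/\log\kappa\rfloor$. For large $p$ we have $b/k\ge p^{\gamma/2}/(4\log p)\ge p^{\gamma/3}$, so $B\ge(b/k)^k\ge p^{\gamma k/3}$. Hence $\beta\le p^{-\gamma k/84}\le1/\log\kappa$, and (16) gives the claim.

(b) Both upper bounds follow from Proposition 2 with $k=\lceil\sqrt\kappa\rceil$. For the lower bounds, write $C=C_{1/2}$.

In the first range, put $\kappa_0=e^{4C+10}$ and $k=\lfloor\sqrt{\kappa/\kappa_0}\rfloor$. By part (a) with $\delta=1/2$, any dimension up to $p^{\gamma k/7}$ leaves a gap of at least $2p$. Thus $N^*>p^{\gamma k/7}$.

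In the second range, put

$$\sigma=\gamma/9,\qquad k=\lfloor\kappa^{(1-\sigma)/2}\rfloor,\qquad b=\lfloor\sigma p/(4C)\rfloor.$$

By (16), the worst case gap is at least $(\sigma/4-3\beta)p\log\kappa-Cp$. For large $p$, a gap of at most $p$ therefore forces $\beta\ge\sigma/24$, that is, $N\ge(\sigma/24)^2\sqrt B$. We have $b\le\kappa^{1/(2+\gamma)}$ and $(1-\sigma)/2-1/(2+\gamma)\ge\sigma$. Hence $B\ge(k/b)^b\ge(\kappa^\sigma/2)^b$, which gives the claim.

(c) Use (16) with $\delta/4$ in place of $\delta$, $b=\lfloor\delta p/(4C_{\delta/4})\rfloor$ and $k=\lceil2r\rceil+1$. Then $\beta\le p^{r/2}(b/k)^{-k/4}$, which tends to zero as $p$ grows. For large $p$, the gap is at least $(1-3\delta/4)p\log\kappa-(C_{\delta/4}+2\log k)p$. This is at least $(1-\delta)p\log\kappa$ for large $\kappa$. ■

By part (c), as $p$ and $\kappa$ grow, a convex program with polynomially many variables is asymptotically no better in the worst case than the trivial relaxation.

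### E. Data From the Model and Shrinkage Penalties

The data in Proposition 4 are adversarial, and there are only $p$ samples. We now show that an exponential lower bound survives with correctly specified data, arbitrarily many samples, and regularization. We consider two penalties of [3], shifted to have minimum zero:

$$h^{\rm identity}(\boldsymbol\Sigma)=p\log\frac{{\rm Tr}\,\boldsymbol\Sigma^{-1}}p+\log|\boldsymbol\Sigma|,\qquad h^{\rm diagonal}(\boldsymbol\Sigma)=\sum_{j=1}^p\log[\boldsymbol\Sigma^{-1}]_{jj}+\log|\boldsymbol\Sigma|. \tag{18}$$

Relaxations and gaps for the penalized problem are defined by replacing $\ell$ with $\ell+\alpha h$ in Definition 1. The case $\alpha=0$ is the unpenalized problem.

*Proposition 6:* Fix $\delta\in(0,1)$, $\alpha\ge0$ and one of the penalties (18). There is $c>0$ such that the following holds whenever $p\ge1/c$, $\kappa\ge p^8$ and $N\le e^{cp}$. For every relaxation of dimension $N$ of the penalized problem on $\mathcal P_\kappa$, there is a unit vector $\boldsymbol\xi$ such that independent scaled Gaussian samples with

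$$\boldsymbol\Sigma^{\rm true}=\mathbf I+p^7\boldsymbol{\xi\xi}^T\in\mathcal P_\kappa$$

satisfy, for every $n\ge p$,

$${\rm E}\,{\rm gap}(\mathbf S)\ge(1-\delta)\,p\log\kappa-8p\log p. \tag{19}$$

If the gap is not measurable, (19) holds for a random variable that bounds it from below.

*Proof:* Take $\eta=\delta/(8+3\alpha)$, $m=1$, $q=p$ and $k=b=\lfloor\eta p\rfloor$. For small enough $c$, we have $a\le3\eta p$. Since $B\ge2^b$, we also have $\beta\le\eta$.

Let $\tau^2=1+p^7$. Let $\mathbf s$ be the normalization of $(\tau g_0,g_1,\ldots,g_{p-1})$ in the basis of $E_1$, where the $g_r$ are independent standard Gaussian variables. Each ratio $g_r/g_0$ with $r\ge1$ is standard Cauchy, and $\theta\ge c_0/p^2$. Hence

$$\Pr\{\mathbf s\notin\mathcal K\}\le\frac p{\theta\tau}\le\frac1{c_0\sqrt p}\le\eta.$$

Since $\boldsymbol\Sigma_U^{-1}\preceq\mathbf I$, both penalties are at most $a\log\kappa$ on the matrices (9). The functions $f_{\mathbf s}-\alpha a\log\kappa$ therefore satisfy (4) on these matrices. Apply Proposition 3 to them, and set $\boldsymbol\xi=\mathbf{Oe}_{1,0}$. Then $\mathbf{Os}$ is distributed as a normalized sample from $\boldsymbol\Sigma^{\rm true}$. Evaluating at $\mathbf z^*$ bounds the relaxed optimum from above by a random variable with mean at most

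$$\Lambda+4\eta p\log\kappa+\alpha a\log\kappa\le-(1-\delta)p\log\kappa+10p. \tag{20}$$

It remains to bound the true optimum. The penalty is nonnegative and can be dropped. Let $\mathbf S_i$ consist of the $p$ cyclically consecutive samples starting at $i$. Each sample appears in $p$ of these matrices, so (2) gives

$$l(\mathbf S;\boldsymbol\Sigma)=\frac1n\sum_{i=1}^nl(\mathbf S_i;\boldsymbol\Sigma)\ge\frac1n\sum_{i=1}^n\log|\mathbf S_i|^2.$$

Let $\mathbf G=[\mathbf g_1,\ldots,\mathbf g_p]$ be the standard Gaussian matrix that generates $\mathbf S_1$. The eigenvalues of $\boldsymbol\Sigma^{\rm true}$ lie in $[1,\tau^2]$, so

$$\log|\mathbf S_1|^2\ge\log|\mathbf G|^2-\sum_{j=1}^p\log\|\mathbf g_j\|^2-p\log\tau^2.$$

The variable $|\mathbf G|^2$ is a product of chi-squared variables with $1,\ldots,p$ degrees of freedom. The standard lower bound on the digamma function gives ${\rm E}\log\chi_j^2\ge\log j-2/j$, and Jensen's inequality gives ${\rm E}\log\|\mathbf g_j\|^2\le\log p$. Using $\log p!\ge p\log p-p$, we obtain

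$${\rm E}\log|\mathbf S_1|^2\ge-p\log\tau^2-3p.$$

Subtracting (20) proves (19), because $\log\tau^2+13\le8\log p$ for large $p$. ■

In particular, when $\kappa\ge p^{8/\delta}$, the mean gap is at least $(1-2\delta)p\log\kappa$. The trivial relaxation already guarantees $p\log\kappa$.

## V. Discussion

The framework of [3] uses ordinary convexity for diagonal matrices and geodesic convexity for general ones. Our results show that this division is necessary for sums of convex losses in a fixed space. The diagonal problem is exactly convex in $p$ variables, and the Gaussian problem in $p(p+1)/2$ variables. The general scaled Gaussian problem is not exactly convex in any finite number of variables. For large $p$ and $\kappa\ge p^{2+\gamma}$, even a gap of $p$ requires $\kappa^{\Theta(p)}$ variables.

These bounds concern relaxations of the likelihood and their optimal values. They do not say that Tyler's estimator is hard to compute. They also do not apply to sequences of convex programs, such as majorization-minimization, or to the programs of [4]–[6].

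Three quantitative questions remain. We have not determined the order of $\log N^*$ when $\kappa=p^{2+o(1)}$, nor the constants in (17). Also, Proposition 2 reaches a gap $\epsilon<p$ with degree of order $\sqrt\kappa\log(2p/\epsilon)$, and Proposition 1 excludes $\epsilon=0$ when $\kappa>1$, but we have no matching lower bound as $\epsilon$ tends to zero.
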